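# Fine-tuning Diffusion Models with Exact Scores: Regularity, Sharpness, and Ill-posedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-tuning a diffusion model with a Kullback–Leibler (KL) penalty is a stochastic control problem. Han, Razaviyayn and Xu proved that this problem is regular and that policy iteration solves it. Their constants, and the penalty they require, are exponential in the Lipschitz constant $L$ of the pre-trained score, which they treat as an arbitrary vector field. We ask how much can be gained when the score is the exact score of a data distribution. In continuous time the gain is exactly a square root. Up to factors polynomial in $L$, the worst-case Lipschitz constant of the value function falls from $e^{L}$ to $e^{L/2}$, and a penalty of $e^{L/2}$ is necessary and sufficient for the fine-tuned score to stay polynomially Lipschitz. The lower bounds use an explicit Gaussian mixture and a concave reward. The obstruction persists for a discrete sampler with $O(L^2)$ steps: below the same threshold, a clipped version of the reward has no continuous optimal control. The mixture also shows that the exponent in the Kim–Milman transport bound is optimal.

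## 1 Introduction

A pre-trained diffusion model is often adapted to a task by maximizing a reward while penalizing the KL divergence from the original sampler. Han, Razaviyayn and Xu [11] analyzed this procedure for denoising diffusion probabilistic models (DDPMs) [12]. When the penalty is large enough, they showed that the value function is smooth, that the optimal control is unique and Lipschitz, and that their policy iteration algorithm PI-FT converges linearly.

These guarantees are free of any convexity assumption, but their constants come from a Grönwall argument and grow exponentially. For general Lipschitz vector fields this is unavoidable, as a linear expanding field shows. That field, however, is not the score of a diffusion. Exact scores at different noise levels are linked by the heat equation, and for Gaussian data this link reduces the exponential to a polynomial. One may therefore suspect that the exponential constants disappear for a well-trained model. We show that they do not, and we find the exponent that survives.

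### Our work and contributions

Let $L$ bound the Jacobian of the non-Gaussian part of the score, and let $\tau\le1$ be the noise variance still to be removed. The analysis of [11] gives a value function with Lipschitz constant about $e^{L\tau}$, and asks for a penalty of order $e^{2L\tau}$. For exact scores we prove the following, up to factors polynomial in $L$.

1. In continuous time, the value function is $e^{L\tau/2}$-Lipschitz for every penalty $\beta$. For $\beta\ge1$, the fine-tuned score is $(1+e^{L\tau}/\beta^2)$-Lipschitz (Theorem 2.4).
2. Both bounds are attained, with a concave reward: a smoothed distance to an orthant, taken with a minus sign (Theorem 3.1).
3. The lower bound $e^{L\tau/2}$ holds for the DDPM itself, on every mesh with steps $O(L^{-2})$. If the penalty is below this value, up to factors polynomial in the inverse step size, then uniqueness of the optimal control and uniform convergence of PI-FT can both fail (Theorem 3.2).

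The lower bounds are the main contribution. They rest on a mixture in which a latent scalar sets the frequency of rare outliers. Whenever an observation makes the score sensitive to this scalar, it also localizes the scalar by a matching amount. The score therefore stays Lipschitz at every point and noise level, while the number of outliers in the sample is exponentially sensitive to the initial state.

### Related literature

**Fine-tuning as stochastic control.** The closest work is [11], whose formulation we adopt. The continuous-time problem is treated in [18]. Computational lower bounds for reward tilting appear in [16]. They concern running time, whereas our obstruction concerns the optimal control itself.

**Regularity of scores under tilting.** For a strongly log-concave measure tilted by a Lipschitz function, Brigati and Pedrotti [5] bound the Jacobian of the score polynomially; see [17] for Hölder perturbations. Theorem 3.1 shows that strong log-concavity cannot be replaced there by Lipschitz scores at all noise levels.

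**Functional inequalities.** Hessian bounds along the heat flow imply log-Sobolev inequalities [2, 7] and Lipschitz transport maps [13, 15]. The entropy estimate in our upper bound is that known argument, written in control language. Bounded covariance of all tilts is studied on the hypercube in [8] and for log-concave measures in [3]. Exponentially poor concentration is familiar for two-component Gaussian mixtures [6], and tensorization transfers it to Lipschitz functions [10]. Those examples reach only half of the exponent obtained here.

### Notations and Organization

We write $\gamma$ for the standard Gaussian measure and $W,W_t$ for independent standard Gaussian vectors. The norm $|\cdot|$ is Euclidean and $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

Section 2 sets up the problem and proves the upper bounds. Section 3 proves the lower bounds. Section 4 discusses a consequence and what remains open.

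## 2 Problem set-up and regularity results

### 2.1 Problem set-up

**Exact scores.** Let the data distribution be $\mu=f\gamma$ on $\mathbb R^d$, with $f$ positive and $C^2$. For a signal level $a\in[0,1]$, put $\tau=1-a$ and
$$F(a,z)=\mathbb E f(z+\sqrt\tau\,W),\qquad b(a,z)=\nabla\log F(a,z).$$
If $X\sim\mu$, then $\sqrt aX+\sqrt\tau W$ has density $F(a,\sqrt a\,y)$ with respect to $\gamma$. Its score is
$$s_a(y)=-y+\sqrt a\,b(a,\sqrt a\,y).$$

**Assumption 2.1 (Lipschitz exact score).** $F$ is finite and $\|\nabla b(a,z)\|\le L$ for all $a\in[0,1]$ and $z\in\mathbb R^d$.

**Assumption 2.2 (Smooth reward).** The reward $r$ and its gradient are $1$-Lipschitz.

In particular, $s_a$ is $(1+La)$-Lipschitz.

**The discrete problem.** The controlled DDPM of [11] is
$$Y_{t+1}=\alpha_t^{-1/2}\big(Y_t+(1-\alpha_t)u_t(Y_t)\big)+\sigma_tW_t,\qquad 0\le t<T.$$
The objective is $\mathbb E\,r(Y_T)$ minus the one-step KL divergences from the pre-trained sampler, weighted by $\beta_t>0$. We take $\sigma_t^2=1-\alpha_t$, a choice made in [12] and allowed in [11]. The pre-trained control is $s_{a_t}$, where $a_t=\prod_{t\le k<T}\alpha_k$.

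Set $\delta_t=a_{t+1}-a_t$ and $Z_t=\sqrt{a_t}\,Y_t$, and write $u_t=s_{a_t}+\sqrt{a_t}\,v_t$. Substitution gives
$$Z_{t+1}=Z_t+\delta_t\big(b(a_t,Z_t)+v_t\big)+\sqrt{\delta_t}\,W_t,\tag{1}$$
and the KL divergence at step $t$ equals $\delta_t|v_t|^2/2$. The Bellman equation is $V_T=r$ and
$$G_t(x)=\mathbb EV_{t+1}(x+\sqrt{\delta_t}W),\qquad V_t(z)=\max_x\Big\{G_t(x)-\frac{\beta_t}{2\delta_t}\big|x-z-\delta_tb(a_t,z)\big|^2\Big\}.\tag{2}$$
The value function of [11] is $V_t(\sqrt{a_t}\,y)$. An *optimal control* is a feedback attaining the maximum in (2) at every $t$ and $z$.

**The continuous problem.** Here $dZ=(b(a,Z)+v)\,da+dB$, and
$$V(a,z)=\sup_v\ \mathbb E\Big[r(Z_1)-\frac\beta2\int_a^1|v|^2\ \Big|\ Z_a=z\Big].$$
We use its classical solution by change of measure [9, 14, 18]. Define $F^r$ and $b^r$ like $F$ and $b$, with $fe^{r/\beta}$ in place of $f$. Then
$$V=\beta\log(F^r/F),\qquad v^*=\nabla V/\beta=b^r-b.$$
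The fine-tuned score is thus $-y+\sqrt a\,b^r(a,\sqrt a\,y)$. Given $Z_a=z$, the terminal laws without control and with optimal control are
$$\mu_{a,z}(dx)\propto f(x)e^{-|x-z|^2/2\tau}dx,\qquad \mu^r_{a,z}\propto e^{r/\beta}\mu_{a,z}.$$
The optimal process is Markov, and
$$K(a,z):=\mathrm{KL}(\mu^r_{a,z}\,\|\,\mu_{a,z})=\tfrac12\,\mathbb E\int_a^1|v^*|^2.\tag{3}$$

**Remark 2.3 (The Grönwall benchmark).** For any $L$-Lipschitz drift, (2) gives
$$\mathrm{Lip}(V_t)\le\prod_{k\ge t}(1+L\delta_k)\le e^{L(1-a_t)}.$$
The product is attained by the inexact drift $b=Lz$ with a linear reward. On fine meshes it agrees, up to a power of $a_t$, with the constant $L^{V^*}_{0,t}$ of [11, Theorem 2.8]. That theorem requires $\beta_t>\sigma_t^2L^{V^*}_{1,t+1}$, and its recursions give $L^{V^*}_{1,t}\ge(L^{V^*}_{0,t})^2$.

For fixed noise, a control moves the terminal state by at most $e^L\sum_t\delta_t|v_t|$. Since $e^L|v|-\beta|v|^2/2\le e^{2L}/2\beta$, we also have
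$$0\le V_0(z)-\mathbb E[r(Z_T)\mid Z_0=z,\ v\equiv0]\le \frac{e^{2L}}{2\min_t\beta_t}.\tag{4}$$
The same bound holds in continuous time.

### 2.2 Regularity for exact scores

**Theorem 2.4 (Square-root bound).** Suppose Assumptions 2.1 and 2.2 hold. For every $\beta>0$ and $a\in[0,1)$,

(i) $\mathrm{Lip}\,V(a,\cdot)\le\min\big\{\sqrt{1+L\tau}\;e^{L\tau/2},\ \sqrt{8d}\,(1+L\tau)\big\}$;

(ii) $\mathrm{Lip}\,b^r(a,\cdot)\le6\,(L+1/\beta)\,\big(1+e^{L\tau}/\beta^2\big)$.

No lower bound on $\beta$ is needed. The second term in (i) shows that any example attaining the first term must have exponentially large dimension.

The idea is to apply Grönwall's inequality to the remaining control cost, which is a squared quantity, instead of to a distance between trajectories.

*Proof.* *Step 1: The control is bounded by the remaining cost.* Let $m,m^r$ be the means of $\mu_{a,z},\mu^r_{a,z}$. Differentiation under the integral gives
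$$b=\frac{m-z}{\tau},\qquad \nabla b=\frac{\mathrm{Cov}(\mu_{a,z})}{\tau^2}-\frac{I}{\tau},\tag{5}$$
and likewise for $b^r$. Hence $\mathrm{Cov}(\mu_{a,z})\preceq\eta I$ for all $z$, where $\eta=\tau(1+L\tau)$. Linear tilts of $\mu_{a,z}$ only change $z$, so
$$\int e^{\langle u,x-m\rangle}\,d\mu_{a,z}\le e^{\eta|u|^2/2}\qquad(u\in\mathbb R^d).\tag{6}$$
Averaging (6) over a Gaussian multiple of a unit vector $e$ gives $\int e^{\langle e,x-m\rangle^2/4\eta}d\mu_{a,z}\le\sqrt2$.

The entropy inequality $\int g\,d\mu^r_{a,z}\le K+\log\int e^g\,d\mu_{a,z}$ now yields $|m^r-m|^2\le2\eta K$ and $\mathrm{Cov}(\mu^r_{a,z})\preceq\eta(2+4K)I$. By (5),
$$|v^*|^2\le2(L+1/\tau)K,\qquad \|\nabla b^r\|\le(L+1/\tau)(2+4K).\tag{7}$$

*Step 2: Bounds on the cost.* Run the optimal process $Z^*$ from $(a,z)$, and put $\bar K(a')=\mathbb EK(a',Z^*_{a'})$. By (3), the Markov property and (7),
$$-\bar K'(a')=\tfrac12\mathbb E|v^*|^2\le\Big(L+\frac1{1-a'}\Big)\bar K(a')\quad\text{for a.e. }a'.$$
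So $e^{La'}\bar K(a')/(1-a')$ is nondecreasing.

When $\tau'=1-a'<1/L$, the measure $\mu_{a',z'}$ is $(1/\tau'-L)$-strongly log-concave. The Bakry–Émery log-Sobolev inequality [1] then gives $K(a',z')\le\tau'/(2\beta^2(1-L\tau'))$ for all $z'$. Letting $a'\to1$, we obtain
$$K(a,z)\le\tau e^{L\tau}/(2\beta^2).\tag{8}$$

For a second bound, let $X,X'$ be independent with law $\mu_{a,z}$, and let $\varepsilon$ be uniform on $\{\pm1\}^d$. We use $\mathrm{KL}\le\log(1+\chi^2)$, Jensen's inequality, the inequality $\cosh|x|\le\prod_i\cosh x_i$, and (6):
$$e^K\le\mathbb E\,e^{2(r(X)-r(X'))/\beta}\le\mathbb E\cosh\big(2|X-X'|/\beta\big)\le\mathbb E\,e^{2\langle\varepsilon,X-X'\rangle/\beta}\le e^{4\eta d/\beta^2}.$$
Inserting both bounds into (7) proves (i), since $\nabla V=\beta v^*$.

*Step 3: The fine-tuned drift.* Let $L'=L+1/\beta$. If $\tau L'>1/2$, then (ii) follows from (7) and (8). Otherwise the potential of $\mu^r_{a,z}$ has Hessian between $(1/\tau-L')I$ and $(1/\tau+L')I$. The Brascamp–Lieb [4] and Cramér–Rao inequalities place its covariance between the inverses of these matrices. Then (5) gives $\|\nabla b^r\|\le2L'$. ∎

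## 3 Lower bounds and ill-posedness

Throughout this section we fix a level $a$, put $\tau=1-a$, and assume $L\tau\ge1$. Define
$$\Gamma=L^{-3/4}e^{L\tau/2}.$$
An *instance* is a dimension $d$ with a pair $(\mu,r)$ satisfying Assumptions 2.1 and 2.2, and also $\|\nabla^2b\|\le8L^{3/2}$. The last condition gives the gradient Lipschitz assumption of [11] with a polynomial constant.

**Theorem 3.1 (Sharpness in continuous time).** There is a universal $c>0$ with the following properties.

(i) For every $\beta>0$, some instance with concave reward has $\mathrm{Lip}\,V(a,\cdot)\ge c\,\Gamma$.

(ii) If $1\le\beta\le c\,\Gamma$, some instance with concave reward and $d\le Ce^{4L\tau}$ has $\mathrm{Lip}\,b^r(a,\cdot)\ge c\,\Gamma^2/\beta^2$.

**Theorem 3.2 (Lower bound and ill-posedness on a fixed mesh).** There is a universal $c>0$ with the following property. Take any mesh $a=a_0<\dots<a_T=1$ with $a>0$ and $\max_t\delta_t\le1/(500L^2)$, and any penalties $\beta_t>0$.

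(i) Some instance with concave reward $r$ has $\mathrm{Lip}(V_0)\ge c\,\Gamma$.

(ii) Suppose also that
$$1+\sqrt T\max_t(\beta_t/\delta_t)\le c\,\Gamma.$$
Then, for some $M\in[-\infty,\infty)$, the same data distribution with the reward $r_M=\log(e^r+e^M)$ is an instance with no continuous optimal control.

Theorem 3.1 matches both parts of Theorem 2.4 up to powers of $L$. In Theorem 3.2, step $0$ may be any step of a longer schedule. For a uniform mesh with $T\asymp L^2$ and $\tau\ge1/2$, part (ii) covers all penalties up to $cL^{-15/4}e^{L\tau/2}$ when $L$ is large.

In the situation of (ii), the maximizer in (2) fails to be unique at some state, since unique maximizers vary continuously. Moreover, the controls produced by PI-FT are continuous, so they cannot converge locally uniformly to an optimal control. An exponential penalty is therefore necessary in Theorems 2.8 and 3.1 of [11], even for exact scores.

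### 3.1 Proposed construction

Let $R=\sqrt L$ and $p=e^{-3L\tau/2}$. For an integer $N\ge1$, put $A=Np^2$ and $d=N+1$, and index coordinates by $0,\dots,N$. At a level $a'\in[0,1]$, write $h=a'-a$ and $w_i=p\,e^{Rz_i-Lh/2}$. Define
$$\ell(\theta;a',z)=-\Big(2+\frac h2\Big)A\theta^2+\sqrt A\,\theta z_0+\sum_{i=1}^N\log\frac{1+\theta w_i}{1+\theta p},\qquad \theta\in[0,1].$$
Take $f(x)\propto\int_0^1e^{\ell(\theta;1,x)}d\theta$. For each $\theta$, the function $e^\ell$ solves the backward heat equation in $(a',z)$. Therefore, up to the same normalizing constant,
$$F(a',z)=\int_0^1e^{\ell(\theta;a',z)}d\theta.$$
The reward is
$$r(x)=-\Big(1+\sum_{i=1}^N\psi(x_i)^2\Big)^{1/2},\qquad\psi(x)=(x-2R\tau)_+.$$
The sum is the squared distance to a translated orthant, so $r$ is concave. Its gradient is the composition of the $1$-Lipschitz maps $x\mapsto(\psi(x_i))_i$ and $v\mapsto-v/\sqrt{1+|v|^2}$, and has norm at most $1$. Thus Assumption 2.2 holds.

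We use the abbreviations
$$g(\theta,w)=\frac{w}{1+\theta w},\qquad q(\theta,w)=\theta g(\theta,w).$$
Let $\langle\cdot\rangle$ denote the average over $\theta$ with density proportional to $e^\ell$. Then
$$b_0=\sqrt A\,\langle\theta\rangle,\qquad b_i=R\,\langle q(\theta,w_i)\rangle\quad(i\ge1).\tag{9}$$

**Lemma 3.3 (Regularity of the pre-trained score).** For every $N$, $a'$ and $z$, we have $0\preceq\nabla b\preceq LI$ and $\|\nabla^2b\|\le8L^{3/2}$.

*Proof.* Write $g_i,q_i$ for the values at $(\theta,w_i)$. Since $h\ge-1$ and $Np^2=A$,
$$-\partial_\theta^2\ell\ge(4+h)A-Np^2+\sum_ig_i^2\ge A+\sum_ig_i^2.$$
Fix a unit vector $e$, and let $\phi(\theta)=\partial_e\ell=e_0\sqrt A\,\theta+R\sum_ie_iq_i$. We have $\partial_\theta q_i=(1-q_i)g_i$. By Cauchy–Schwarz,
$$\phi'(\theta)^2\le\Big(e_0^2+L\sum_ie_i^2(1-q_i)^2\Big)\,(-\partial_\theta^2\ell).\tag{10}$$
The Brascamp–Lieb inequality [4] states that $\mathrm{Var}(\phi)\le\langle\phi'^2/(-\partial_\theta^2\ell)\rangle$. Also $\partial_e^2\ell=L\sum_ie_i^2q_i(1-q_i)$. Hence
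$$0\le\partial_e^2\log F=\langle\partial_e^2\ell\rangle+\mathrm{Var}(\phi)\le e_0^2+L\sum_ie_i^2\langle1-q_i\rangle\le L.$$

For the third derivative, put $\bar\phi=\phi-\langle\phi\rangle$. By (10), $\phi'^2\le L(-\partial_\theta^2\ell)$. Applying Brascamp–Lieb to $\bar\phi$ and to $\bar\phi^2$ gives $\langle\bar\phi^2\rangle\le L$ and $\langle\bar\phi^4\rangle\le5L^2$. Since $|\partial_e^2\ell|\le L$ and $|\partial_e^3\ell|\le L^{3/2}$,
$$|\partial_e^3\log F|=\big|\langle\partial_e^3\ell\rangle+3\langle\bar\phi\,\partial_e^2\ell\rangle+\langle\bar\phi^3\rangle\big|\le8L^{3/2}.$$
The norm of a symmetric trilinear form is attained on the diagonal, which completes the proof. ∎

The size of the reward is governed by
$$m_0=\mathbb E\psi(\sqrt\tau W)^2,\qquad m_1=\mathbb E\psi(R\tau+\sqrt\tau W)^2,\qquad \kappa=\frac{pm_1}{m_0},\qquad S=\frac{\sqrt{m_0}}p.$$
For $x\ge1$ we have $\mathbb E(W-x)_+^2\asymp x^{-3}e^{-x^2/2}$. Thus $m_0$ and $pm_1$ are both of order $\tau(L\tau)^{-3/2}e^{-2L\tau}$. Moreover, a Gaussian change of measure gives $pm_1=\mathbb E[\psi(\xi)^2e^{R\psi(\xi)}]\ge m_0$, where $\xi=\sqrt\tau W$. Consequently
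$$1\le\kappa\le C,\qquad c\,\Gamma\le S\le Ce^{L\tau/2},\qquad\sqrt{Nm_0}=S\sqrt A.\tag{11}$$

### 3.2 Analysis in continuous time

Consider states $z=(z_0,0,\dots,0)$ at level $a$. Under $\mu_{a,z}$, the latent $\theta$ has density proportional to $e^{-2A\theta^2+\sqrt A\,z_0\theta}$. Given $\theta$, the coordinates $x_1,\dots,x_N$ are independent with law
$$\nu_\theta=\frac{\mathcal N(0,\tau)+\theta p\,\mathcal N(R\tau,\tau)}{1+\theta p}.$$
Write $\mathbb E_\theta$ for expectation under $\nu_\theta^{\otimes N}$, and put $U(\theta)=\beta\log\mathbb E_\theta e^{r/\beta}$. Then
$$F^r(a,z)\propto\int_0^1\exp\big(-2A\theta^2+\sqrt A\,z_0\theta+U(\theta)/\beta\big)\,d\theta.\tag{12}$$

**Lemma 3.4 (Effective reward).** Let $\omega(\theta)=-\sqrt{(1+\kappa\theta)/(1+p\theta)}$. On $[0,1]$, we have $\omega'\le-c_1$ and $\omega''\ge c_1$ for a universal $c_1>0$. For $\beta\ge1$,
$$S\sqrt A\,\omega(\theta)-1\le\mathbb E_\theta r\le U(\theta)\le S\sqrt A\,\omega(\theta)+C.$$

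*Proof.* The function $y=\omega^2$ is concave, with $1\le y\le C$ and $y'=(\kappa-p)/(1+p\theta)^2\ge c$. Hence $\omega'=-y'/(2\sqrt y)\le-c_1$ and $\omega''\ge y'^2/(4y^{3/2})\ge c_1$.

Let $\Sigma=\sum_i\psi(x_i)^2$. Its mean is $D^2$, where $D=-S\sqrt A\,\omega(\theta)$. The first two inequalities follow from Jensen's inequality.

For the last one, let $x\sim\mathcal N(m,\tau)$ with $m\le2R\tau$. Integration by parts gives $\mathbb E\psi^4\le\mathbb E[(x-m)\psi^3]=3\tau\,\mathbb E\psi^2$. So $\mathbb E\psi^4\le3\,\mathbb E\psi^2$ under $\nu_\theta$ as well. Using $e^{-u}\le1-u+u^2/2$ for $u\ge0$, the Chernoff bound gives, for $0\le u\le D$,
$$\mathbb P(\sqrt\Sigma\le D-u)\le\mathbb P(\Sigma\le D^2-uD)\le e^{-u^2/6}.$$
Since $\beta\ge1$, we conclude that $U\le\log\mathbb E_\theta e^{r}\le\log\mathbb E_\theta e^{-\sqrt\Sigma}\le-D+C$. ∎

The reward is concave in $x$, but its effect on $\theta$ is convex. This is what destroys the regularity of the score.

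*Proof of Theorem 3.1.* *Step 1: The value function.* Let $N\to\infty$, so that $A\to\infty$. At $z_0=0$ the latent concentrates at $0$, and at $z_0=2\sqrt A$ it concentrates at $1/2$. By (4) and the bounds on $\mathbb E_\theta r$ in Lemma 3.4, $V/\sqrt A$ tends to $S\omega(0)$ and $S\omega(1/2)$ at these two states. Their distance is $2\sqrt A$. Hence $\mathrm{Lip}\,V(a,\cdot)\ge cS$ for large $N$, and (11) gives (i).

*Step 2: The fine-tuned drift.* Put $A^*=(c_1S/4\beta)^2$. If the constant in the hypothesis is small enough, then $A^*\ge2$. Choose $N=\lfloor A^*/p^2\rfloor$. Then $A^*/2\le A\le A^*$ and $N\le Ce^{4L\tau}$. For every $z_0$, the function
$$\theta\mapsto-2A\theta^2+\sqrt A\,z_0\theta+S\sqrt A\,\omega(\theta)/\beta$$
is convex. Consider the probability density on $[0,1]$ proportional to its exponential. By continuity, we can choose $z_0$ so that its median is $1/2$.

By convexity, this density is nondecreasing on $[1/2,1]$ or nonincreasing on $[0,1/2]$. So one of the two outer quarters of $[0,1]$ has mass at least $1/4$, and the opposite half has mass $1/2$. The variance is therefore at least $1/128$.

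By Lemma 3.4, the normalized density in (12) differs from this one by a factor in $[e^{-C},e^C]$. Its variance is thus at least $c$. Differentiating (12) twice gives
$$\partial_{z_0}^2\log F^r=A\,\mathrm{Var}(\theta)\ge cA\ge c\,\Gamma^2/\beta^2.\qquad∎$$

### 3.3 Analysis on a fixed mesh

We cannot deduce Theorem 3.2 from a discretization bound, because the dimension is far larger than the number of steps. Instead we fix the mesh and let $N\to\infty$. We show that the sampler nearly preserves its estimate of $\theta$. A separate lemma then converts a large Lipschitz constant into ill-posedness.

Put $h_t=a_t-a$, and fix $\zeta_0\in\mathbb R$. Starting from $X_0=0$, define scalar random variables $X_t$ and numbers $\theta_t,\zeta_t$ by
$$\begin{aligned}
\mathsf w_t&=p\,e^{RX_t-Lh_t/2},\\
\Phi_t(\theta)&=-\Big(2+\frac{h_t}2\Big)\theta^2+\zeta_t\theta+p^{-2}\,\mathbb E\log\frac{1+\theta\mathsf w_t}{1+\theta p},\qquad\theta_t=\arg\max_{[0,1]}\Phi_t,\\
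\zeta_{t+1}&=\zeta_t+\delta_t\theta_t,\qquad X_{t+1}=X_t+\delta_tR\,q(\theta_t,\mathsf w_t)+\sqrt{\delta_t}\,W_t.
\end{aligned}$$
All moments of $\mathsf w_t$ are finite, because the drift of $X_t$ is bounded. Also
$$-\Phi_t''(\theta)\ge3+p^{-2}\,\mathbb Eg(\theta,\mathsf w_t)^2,\tag{13}$$
so $\theta_t$ is well defined.

**Lemma 3.5 (Mean-field limit).** Let $Z_t$ follow (1) with $v\equiv0$ and $Z_0=(\zeta_0\sqrt A,0,\dots,0)$. As $N\to\infty$,
$$N^{-1/2}\,\mathbb E\,r(Z_T)\to-\big(\mathbb E\psi(X_T)^2\big)^{1/2}.$$

*Proof.* Let $X_t^i,\mathsf w_t^i$ be the independent copies driven by coordinate $i$ of the noise. We prove by induction that, in probability,
$$Z_{t,0}/\sqrt A\to\zeta_t,\qquad \frac1N\sum_{i=1}^N(Z_{t,i}-X_t^i)^2\to0.\tag{14}$$
This holds at $t=0$. Assume it at time $t$.

The function $\log(1+\theta w_i)$ is $R$-Lipschitz in $z_i$. Replacing $Z_{t,i}$ by $X_t^i$ therefore changes $\ell/A$ by $o(1)$, uniformly in $\theta$. After the replacement, $\ell/A$ converges to $\Phi_t$ at each $\theta$ by the law of large numbers. The convergence is uniform, since the $\theta$-derivative of the sum is bounded in terms of the empirical mean of the $\mathsf w_t^i$.

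As $A\to\infty$ and $\Phi_t$ has a unique maximizer, $\langle|\theta-\theta_t|\rangle\to0$. By (9), $b_0/\sqrt A\to\theta_t$ and
$$\big|b_i-Rq(\theta_t,\mathsf w^i_t)\big|\le L\,|Z_{t,i}-X^i_t|+R\,\mathsf w^i_t\,\langle|\theta-\theta_t|\rangle.$$
Averaging squares over $i$ gives (14) at time $t+1$.

Since $r$ is $1$-Lipschitz in $(x_1,\dots,x_N)$, (14) and the law of large numbers give convergence of $r(Z_T)/\sqrt N$ in probability. Its second moment is bounded because $|b_i|\le R$ for $i\ge1$. The means therefore converge. ∎

**Lemma 3.6 (The sampler remembers the latent).** Under the mesh condition of Theorem 3.2:

(i) if $\zeta_0=0$, then $\mathbb E\psi(X_T)^2=m_0$;

(ii) if $\zeta_0=2$, then $\mathbb E\psi(X_T)^2\ge(1+c)\,m_0$.

*Proof.* We have
$$\Phi_t'(\theta)=-(4+h_t)\theta+\zeta_t+p^{-2}\big(\mathbb Eg(\theta,\mathsf w_t)-g(\theta,p)\big).$$
Let $B_t=\sum_{k<t}\sqrt{\delta_k}W_k$.

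*Step 1: The case $\zeta_0=0$.* Suppose $\theta_k=0$ for all $k<t$. Then $X_t=B_t$, $\zeta_t=0$ and $\mathbb E\mathsf w_t=p$. So $\Phi_t'(0)=0$ and $\theta_t=0$. By induction $X_T=B_T$, which proves (i).

*Step 2: For $\zeta_0=2$, all $\theta_t$ lie in $[1/4,3/4]$.* Here $\theta_0=1/2$. Suppose $\theta_t\in[1/4,3/4]$, so that $\Phi_t'(\theta_t)=0$. Abbreviate $g(w)=g(\theta_t,w)$. Then
$$\Phi_{t+1}'(\theta_t)=p^{-2}\,\mathbb E\big[g(\mathsf w_{t+1})-g(\mathsf w_t)\big].\tag{15}$$

Condition on $\mathsf w_t=w$. Put $q=\theta_tg(w)$, $\epsilon=L\delta_t\le1$ and $\xi=e^{\sqrt\epsilon W_t-\epsilon/2}$, so that $\mathsf w_{t+1}=w\xi e^{\epsilon q}$. Let $H(u)=\mathbb Eg(w\xi e^u)$. A Gaussian shift gives $H(\epsilon)=\mathbb E[\xi g(w\xi)]$. Since $1-q+q\xi=(1+\theta_tw\xi)/(1+\theta_tw)$,
$$(1-q)H(0)+qH(\epsilon)=\mathbb E\,\frac{w\xi}{1+\theta_tw}=g(w).$$
The conditional mean of $g(\mathsf w_{t+1})$ is $H(\epsilon q)$. Its difference from $g(w)$ is thus a linear interpolation error.

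Direct calculation gives $|\partial_u^2g(we^u)|\le g(we^u)$, and for $\lambda>0$,
$$\min(1,\lambda)\,g(w)\le g(\lambda w)\le\max(1,\lambda)\,g(w).\tag{16}$$
Hence $|H''|\le(1+e^\epsilon)g(w)\le4g(w)$ on $[0,\epsilon]$. It follows that
$$|H(\epsilon q)-g(w)|\le\tfrac12\,q\,\epsilon^2\cdot4g(w)\le2\epsilon^2g(w)^2.$$
By (15), $|\Phi_{t+1}'(\theta_t)|\le2\epsilon^2p^{-2}\,\mathbb Eg(\mathsf w_t)^2$.

The curvature contains the same factor. For $\theta\in[0,1]$, (16) gives
$$g(\theta,\mathsf w_{t+1})\ge\theta_t\,g(\mathsf w_{t+1})\ge\tfrac14\min(1,\xi)\,g(\mathsf w_t).$$
Also $\mathbb P(\xi\ge1)\ge\mathbb P(W\ge1/2)>0.3$. So (13) yields $-\Phi_{t+1}''\ge\frac{0.3}{16}\,p^{-2}\,\mathbb Eg(\mathsf w_t)^2$ on $[0,1]$. Dividing the two estimates,
$$|\theta_{t+1}-\theta_t|\le107\,L^2\delta_t^2.$$
The sum of these bounds is at most $107/500<1/4$, which closes the induction.

*Step 3: The number of outliers.* The function $q$ is nonnegative and increasing in both arguments. Thus $X_t\ge B_t$, and $X_T\ge B_T+\Delta$, where
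$$\Delta=R\sum_{t<T}\delta_t\,q\big(\tfrac14,\ p\,e^{RB_t-Lh_t/2}\big).$$
Condition on a value $B_T\ge2R\tau$. The conditional law of $B_t$ is Gaussian with mean at least $2Rh_t$. So with probability at least $1/2$,
$$p\,e^{RB_t-Lh_t/2}\ge e^{-3L(\tau-h_t)/2}.$$
We have $q(1/4,w)\ge w/5$ for $w\le1$. Using $L\tau\ge1$ and $L\delta_t\le1$,
$$\mathbb E[\Delta\mid B_T]\ge\frac R{10}\sum_{t<T}\delta_t\,e^{-3L(\tau-h_t)/2}\ge\frac cR.$$
Integration by parts gives $2R\tau\,m_0\le\mathbb E[B_T\psi(B_T)^2]=2\tau\,\mathbb E\psi(B_T)$, that is, $\mathbb E\psi(B_T)\ge Rm_0$. Therefore
$$\mathbb E\psi(X_T)^2\ge m_0+2\,\mathbb E[\psi(B_T)\Delta]\ge(1+2c)\,m_0.\qquad∎$$

The last lemma holds for any Lipschitz drift. Clipping a reward from below creates a convex corner in the value function, and a continuous optimal control cannot coexist with a sharp corner.

**Lemma 3.7 (Well-posedness limits sensitivity).** Let each $b(a_t,\cdot)$ be $L$-Lipschitz, with $L\max_t\delta_t\le1/2$, and let $r$ be $1$-Lipschitz. Suppose that $r_M$ admits a continuous optimal control for every $M\in[-\infty,\infty)$. Then the value function for $r$ satisfies
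$$\mathrm{Lip}(V_0)\le2+48\sqrt T\max_t(\beta_t/\delta_t).$$

*Proof.* Write $V^M_t,G^M_t$ for the functions (2) with reward $r_M$, and note that $r_{-\infty}=r$. Put $k_t=\beta_t/\delta_t$ and $\Lambda=\max\{1,\max_t\mathrm{Lip}(G_t)\}<\infty$. By (2), $\mathrm{Lip}(V_t)\le2\Lambda$ for all $t$.

*Step 1: Semiconcavity.* We adapt the fixed-point argument used for Chebyshev sets. The map $z\mapsto z+\delta_tb(a_t,z)$ is a homeomorphism. So there is a continuous map $P$ such that $P(x)$ maximizes $G^M_t-\frac{k_t}2|\cdot-x|^2$ for every $x$. Since $G_t^M$ is Lipschitz, $P(x)-x$ is bounded. By Brouwer's theorem, $P$ is onto.

Hence $G^M_t-\frac{k_t}2|\cdot|^2$ is touched from above by an affine function at every point. It is therefore concave.

*Step 2: Clipping nearly commutes with the Bellman recursion.* We claim that, for all $t$,
$$\max(G_t,M)\le G^M_t\le\max(G_t,M)+\mathcal E,\qquad\mathcal E=2\sqrt T\,\Lambda.\tag{17}$$
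The lower bound holds because $r_M\ge r$ and $r_M\ge M$.

For the upper bound, start from $r_M\le\max(r,M)+\log2$. Every square-integrable variable $\xi$ satisfies
$$\mathbb E\max(\xi,M)\le\max(\mathbb E\xi,M)+\tfrac12\sqrt{\mathrm{Var}\,\xi}.$$
By the Gaussian Poincaré inequality, the expectation in (2) thus adds an error of at most $\sqrt{\delta_t}\,\Lambda$. The maximization in (2) commutes with $\max(\cdot,M)$ and adds no error. The total is at most $\log2+\Lambda\sum_t\sqrt{\delta_t}\le\mathcal E$.

*Step 3: The gradient bound.* The function $G_t$ is smooth. Fix $x$ with $\nabla G_t(x)\ne0$, let $e$ be the unit vector along this gradient, and let $u>0$. Step 1 with $M=-\infty$ gives
$$u\,|\nabla G_t(x)|\le G_t(x)-G_t(x-ue)+k_tu^2/2.$$
Now take $M=G_t(x-ue)$. Step 1 and (17) give
$$k_tu^2\ge G^M_t(x)+G^M_t(x-2ue)-2G^M_t(x-ue)\ge G_t(x)-G_t(x-ue)-2\mathcal E.$$
Hence $|\nabla G_t(x)|\le\frac32k_tu+2\mathcal E/u$. Optimizing over $u$ yields
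$$\mathrm{Lip}(G_t)^2\le12k_t\mathcal E=24\sqrt T\,k_t\Lambda.$$
So $\Lambda\le\max\{1,24\sqrt T\max_tk_t\}$, and the lemma follows. ∎

*Proof of Theorem 3.2.* The construction of Section 3.1 is an instance by Lemma 3.3. Consider the initial states with $\zeta_0=0$ and $\zeta_0=2$, which are at distance $2\sqrt A$. By Lemmas 3.5 and 3.6, their uncontrolled expected rewards differ by at least $c\sqrt{Nm_0}=cS\sqrt A$ for large $N$. The error in (4) does not depend on $N$. Thus $\mathrm{Lip}(V_0)\ge cS$ for large $N$, and (11) gives (i).

For (ii), write $r_M=M+\chi(r-M)$ with $\chi(u)=\log(1+e^u)$. Since $0\le\chi'\le1$, $\chi''\ge0$ and $\chi'+\chi''\le1$, each $r_M$ satisfies Assumption 2.2. If every $r_M$ had a continuous optimal control, Lemma 3.7 would contradict (i) once the constant in the hypothesis of (ii) is small enough. ∎

## 4 Discussions

### 4.1 Transport maps and functional inequalities

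Let $Q_u$ be the Ornstein–Uhlenbeck semigroup. Assumption 2.1 says that $\|\nabla^2\log Q_uf\|\le Le^{-2u}$. The heat-flow estimate ([13, 15], in the form of [5, Lemma 3.1]) then provides a map from $\gamma$ to $\mu$ with Lipschitz constant $\exp\int_0^\infty Le^{-2u}du=e^{L/2}$. In particular, $\mu$ has Poincaré and log-Sobolev constants at most $e^L$. Our mixture shows that these exponents are optimal.

**Corollary 4.1.** For all large $L$, there are a measure $\mu$ satisfying Assumption 2.1 and a concave $1$-Lipschitz function $r$ with $\mathrm{Var}_\mu(r)\ge cL^{-3/2}e^L$. Every map transporting $\gamma$ to $\mu$ has Lipschitz constant at least $cL^{-3/4}e^{L/2}$.

*Proof.* Take $a=0$, and choose $N$ with $1\le A\le2$. Then $\mu=\mu_{0,0}$, and the latent has density bounded above and below on $[0,1]$. Lemma 3.4 gives
$$\mathrm{Var}_\mu(r)\ge\mathrm{Var}(\mathbb E_\theta r)\ge(cS-C)_+^2.$$
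The first claim follows from (11). The second follows from the Gaussian Poincaré inequality. ∎

For comparison, the mixture $\frac12\mathcal N(-\sqrt L,1)+\frac12\mathcal N(\sqrt L,1)$ also satisfies Assumption 2.1. Its Poincaré constant, and that of its products, is only $e^{L/2}$ up to polynomial factors.

### 4.2 Scope of the results

Our lower bounds hold in continuous time and on fixed meshes, but we prove the matching upper bounds only in continuous time. For a fixed mesh and unrestricted dimension, the worst-case exponent of $\mathrm{Lip}(V_0)$ lies between $L\tau/2$ and $L\tau$. We do not know whether discretization can undo the square-root gain.

Like the guarantees of [11], our statements are uniform over states. They do not say that the bad states are typical. We also do not quantify the dimension needed in Theorem 3.2.

## 5 Conclusion

Exactness of the pre-trained score does not remove the exponential constants from the control theory of fine-tuning. In continuous time it halves the exponent of the value function's Lipschitz constant, and no further dimension-free gain is possible, even for concave rewards. For the discrete sampler, an exponential penalty remains necessary for well-posedness. Guarantees with polynomial penalties must therefore restrict the data or the reward further, depend on the dimension, or give up uniformity over states.
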